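# Error Feedback Reverses the Implicit Bias of Compression in Decentralized Learning with Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

## Abstract

With heterogeneous data, local gradients need not vanish at a minimizer, so compression errors persist after training has converged. We determine where these errors take the model. With error feedback, the iterates follow an explicit sharpness-aware flow along the manifold of minimizers. The result covers general smooth losses and a broad class of randomized compressors, uniformly in the compression level. Under strong compression, it holds on every connected graph and with mini-batch noise. For dithered quantization, the flow descends the Hessian trace of the global loss. Without error feedback, the same quantizer instead unbalances the layers of networks with a rescaling symmetry. In a two-layer linear network with step size $\eta$, training approaches a flattest minimizer with error feedback, and reaches sharpness of order $1/\eta$ without it. Local Sharpness-Aware Minimization (SAM) prevents this failure, at a threshold radius of order $\eta$ up to a logarithm.

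## 1. Introduction

Decentralized training on heterogeneous data relies on compression to limit its communication cost. Choudhary, Aketi and Roy [1] proposed SADDLe, in which each agent uses SAM [2] as its local optimizer. Their experiments connect compression with flatness: SAM reduces both the compression error and the accuracy lost to it. Their theorem, however, concerns stationarity of the uncompressed method. A stationarity bound cannot distinguish a flat minimizer from a sharp one.

This leaves the following question: *Which minimizers does compressed training select, and how does SAM change that selection?*

The answer depends on what is done with the compression error. If the error is stored and sent later, it displaces the model temporarily, as a SAM perturbation does. If it is discarded, it accumulates in directions where the loss exerts no restoring force. Our contributions are the following:

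- We derive the limiting dynamics of error feedback, with or without local SAM (Theorem 1). Compression at level $\zeta$ acts as average-direction SAM on the **global** loss with radius $\eta/\zeta$. We obtain explicit implicit regularizers for several compressors (Corollary 2).
- We show that local SAM performs steepest descent, along the minimizers, on the compression error itself.
- We prove that isotropic compression without memory creates a persistent drift in the imbalance between layers (Theorem 3). A radius $\rho\le c\eta$ cannot stop this drift. A radius $\rho\ge C\eta$ confines the iterates for $e^{\Omega(\rho/\eta)}$ steps (Theorem 4).
- We show that one quantizer, used with one step size, flattens a network with error feedback and sharpens it without (Corollary 5).

## 2. Related Work

**Communication Compression.** Convergence rates are well understood for unbiased quantization [3] and for error feedback [4, 5, 6]. We use the virtual iterate of [4]. The closest result on solution selection is in [5]: for least squares, error feedback keeps the iterate near the span of the gradients. There, all minimizers have the same Hessian. Gu et al. [7] argue that compression may hurt generalization and propose a remedy based on SAM. Hegazy et al. [8] design compression errors that can serve as smoothing noise. To our knowledge, no limiting flow along minimizers was known for error feedback.

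**Data Heterogeneity and Decentralization.** Zhu et al. [9] and Wang and Johansson [10] interpret disagreement between agents as a sharpness-aware perturbation. Lim et al. [11] derive short-time modified losses for heterogeneous federated methods. These works do not study compression.

**Sharpness and Implicit Bias.** We use the projection method developed for SGD by Li, Wang and Arora [12] and applied to SAM in [13]. The limit in [12] requires conditionally centered noise and describes $\eta^{-2}$ steps. Error feedback has memory and acts over $\zeta^2\eta^{-3}$ steps.

The closest idea is due to Orvieto et al. [14], who relate injected differences of independent noise to trace regularization. Our perturbations are generated by the algorithm, depend on past gradients, and may have diverging correlation time. The interpretation of SAM as a gradient-norm penalty appears in [15]. Theorem 3 uses the conservation law of [16], whose response to SGD noise and to SAM is studied in [17, 18].

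## 3. Background

The agents minimize $f=\frac1n\sum_j f_j$ over $\mathbb R^d$, where each $f_j$ is smooth. Norms of vectors are Euclidean. The local SAM gradient and the mean gradient norm are

$$\nabla^\rho f_j(x)=\nabla f_j\Big(x+\rho\frac{\nabla f_j(x)}{\|\nabla f_j(x)\|}\Big),\qquad N(x)=\frac1n\sum_j\|\nabla f_j(x)\|.$$

The perturbation is zero when $\nabla f_j(x)=0$. Away from such points, Taylor's theorem gives

$$\nabla^\rho f_j=\nabla f_j+\rho\nabla\|\nabla f_j\|+O(\rho^2).\tag{1}$$

For a manifold $\Gamma\subset\mathbb R^d$, let $P_y$ be the orthogonal projection onto its tangent space at $y$, and write $\operatorname{grad}=P_y\nabla$. For a fixed matrix $M$, we write $\nabla^3f(y)[M]$ for the gradient of $\langle\nabla^2f(\cdot),M\rangle$ at $y$.

## 4. Methodology

### 4.1 Compression with Error Feedback

The **general scheme** is Comp N-SADDLe [1] with no momentum and unit averaging rate. Let $W=[w_{ij}]$ be the mixing matrix. Each pair $k=(i,j)$ with $w_{ij}>0$ is a *channel*, with sender $j$, weight $\pi_k=w_{ij}/n$ and buffer $e_k^0=0$. The updates are

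$$\begin{aligned}
g_k^t&=\nabla^\rho f_j(x_i^t)+\xi_k^t,& p_k^t&=g_k^t+e_k^t,\\
e_k^{t+1}&=p_k^t-Q_k^t(p_k^t),& x_i^{t+1}&=\sum_jw_{ij}\big(x_j^t-\eta Q_{ij}^t(p_{ij}^t)\big).
\end{aligned}\tag{2}$$

The $Q_k^t$ are fresh independent copies of a random compressor $Q$. The noises $\xi_k^t$ are uniformly bounded and centered given the past, and may be correlated across channels. For $\rho=0$, this includes mini-batch gradients.

The **synchronized scheme** isolates the effect of compression. All agents hold one model $x^t$, and there is no sampling noise. Each sender has one channel, of weight $1/n$, and

$$x^{t+1}=x^t-\frac\eta n\sum_jQ_j^t(p_j^t).$$

We set $\sigma=1$ for the general scheme and $\sigma=0$ for the synchronized scheme.

### 4.2 Compression without Memory

Suppose $\mathbb EQ(p)=\zeta p$. The **memoryless scheme** replaces the buffer by an unbiased message:

$$x^{t+1}=x^t-\frac{\eta}{n\zeta}\sum_jQ_j^t\big(\nabla^\rho f_j(x^t)\big).\tag{3}$$

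## 5. Implicit Bias Analysis

**Assumption 1 - Manifold of Minimizers:** $\Gamma$ is a smooth embedded manifold of local minimizers of $f$ with common value $f^*$, and $\ker\nabla^2f(y)=T_y\Gamma$ on $\Gamma$. If $\rho>0$, no $\nabla f_j$ vanishes on $\Gamma$.

**Assumption 2 - Mixing Matrix:** $W$ is doubly stochastic and $\|W-\mathbf{11}^\top/n\|<1$.

**Assumption 3 - Compressor:** There are $\zeta\in(0,1]$, $\omega\ge0$ and a linear map $\mathcal V$ on symmetric matrices such that, for every $p$,

$$\mathbb EQ(p)=\zeta p,\qquad \operatorname{Cov}Q(p)=\mathcal V(pp^\top),\qquad \operatorname{tr}\mathcal V(pp^\top)=\omega\zeta^2\|p\|^2,$$

$$\|p-Q(p)\|\le2\|p\|,\qquad \mathbb E\|p-Q(p)\|^{16}\le(1-\zeta/2)\|p\|^{16}.$$

Appendix A.5 verifies Assumption 3 for three families:

- *Dithered quantization:* $Q(p)=\zeta\Delta(\operatorname{round}(p/\Delta+U)-U)$, with $Q(0)=0$. Here $\Delta=\|p\|/\sqrt{5\zeta d}$, and the shared dither $U$ is uniform on $[-\frac12,\frac12]^d$.
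- *Random sparsification:* each coordinate is kept independently with probability $\zeta$.
- *Rotated sign or top-$k$:* scaled sign or top-$k$ is applied in a uniformly random orthonormal basis. The message may also be withheld with a fixed probability.

Define

$$r=\eta/\zeta,\qquad h=r^2+\rho,\qquad \varepsilon^2=r+\rho+\sigma\eta/h.$$

With $j(k)$ denoting the sender of channel $k$, also define

$$\mathcal B=(1-\zeta)^2\,\mathrm{Id}+\mathcal V,\qquad \mathcal C=(\mathrm{Id}-\mathcal B)^{-1}\mathcal V,$$

$$\Sigma(y)=\sum_k\pi_k^2\,\mathcal C\big(\nabla f_{j(k)}(y)\nabla f_{j(k)}(y)^\top\big).$$

The inverse exists by (6) below. Taking traces gives $\operatorname{tr}\mathcal C(M)=c_Q\operatorname{tr}M$, where $c_Q=\omega\zeta/(2-\zeta-\omega\zeta)$.

We start every agent at a common point $x^0\in\Gamma$, from which exact gradient descent would never move.

**Theorem 1.** *Under Assumptions 1–3, fix a compact set $K\subset\Gamma$ and $s_0>0$. Suppose the solution of*

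$$\dot Y=-\frac\rho h\operatorname{grad}N(Y)-\frac{r^2}{2h}P_Y\nabla^3f(Y)[\Sigma(Y)],\qquad Y(0)=x^0,\tag{4}$$

*stays in $K$ on $[0,s_0]$. Let $T=\lfloor s_0/(\eta h)\rfloor$ and $Y^t=Y(\eta ht)$. Then both schemes with error feedback satisfy*

$$\mathbb E\min\Big\{1,\ \max_{t\le T}\max_i\|x_i^t-Y^t\|\Big\}\le C\varepsilon.$$

*Moreover, for every channel $k$, with $\bar c_Q=(1-\zeta)^2+c_Q$,*

$$\mathbb E\min\Big\{1,\ \max_{t\le T}\Big|\eta h\sum_{s<t}\big(\|\zeta e_k^s\|^2-\bar c_Q\|\nabla f_{j(k)}(Y^s)\|^2\big)\Big|\Big\}\le C(\varepsilon+\sigma\zeta).\tag{5}$$

*The constant $C$ depends on the losses, $W$, $K$, $s_0$ and the noise bound. It does not depend on $\eta$, $\rho$, $\zeta$ or $Q$.*

For the synchronized scheme, $\varepsilon\to0$ with any fixed compressor as $\eta,\rho\to0$. On a general graph with sampling noise, it suffices that $\zeta^2\ll\eta\ll\zeta$ and $\rho\to0$. It also suffices that $\eta\ll\rho\ll1$ and $r\to0$.

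For a centered Gaussian $Z$ with fixed covariance $\Sigma$, we have

$$\mathbb Ef(y+rZ)=f(y)+\tfrac{r^2}2\langle\nabla^2f(y),\Sigma\rangle+\cdots.$$

Thus the second term of (4) is average-direction SAM on the global loss, with no extra gradient evaluation.

The first term explains the reduction in compression error seen in [1]. By (5), the root-mean-square error of a channel is proportional to its sender's gradient norm. Up to a constant factor, $N$ is therefore the weighted average of these errors. When $\rho\gg r^2$, equation (4) reduces to the gradient flow of $N$.

**Corollary 2.** *Let $\rho=0$ and $H=\nabla^2f$.*

*(a) For dithered quantization, (4) is*

$$\dot Y=-\frac{c_Q}{2d}\Big(\sum_k\pi_k^2\|\nabla f_{j(k)}(Y)\|^2\Big)\operatorname{grad}\operatorname{tr}H(Y),\qquad c_Q\ge\tfrac1{120}.$$

*(b) Suppose $\sum_k\pi_k^2\nabla f_{j(k)}\nabla f_{j(k)}^\top=\upsilon H$ on $\Gamma$ for a constant $\upsilon>0$. For each of the three families, (4) is the gradient flow of $\frac\upsilon4\langle H,\mathcal C(H)\rangle$. For random sparsification,*

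$$\langle H,\mathcal C(H)\rangle=(1-\zeta)\sum_lH_{ll}^2.$$

*For a rotated compressor, it equals $\alpha(\operatorname{tr}H)^2+\beta\|H\|_F^2$, with $\alpha,\beta$ determined by the compressor.*

The flow in (a) is a time change of the flow of label-noise SGD [12], and heterogeneity sets its speed. The hypothesis of (b) holds, for example, in the synchronized scheme with $f_j=\frac12\|\Phi(x)-b_j\|^2$ and $\Gamma=\{\Phi=\bar b\}$, when the labels $b_j$ have mean $\bar b$ and isotropic empirical covariance.

We now remove the buffer. The next result does not require Assumptions 1 or 2.

**Theorem 3.** *Let $f\ge0$, and let $S$ be symmetric with $\|S\|\le1$ and $f_j(e^{sS}x)=f_j(x)$ for all $j,s,x$. Suppose Assumption 3 holds and, for some $\theta\in(0,1]$,*

$$\operatorname{tr}\big(S\mathcal V(pp^\top)\big)\ge\theta\operatorname{tr}\mathcal V(pp^\top)\quad\text{for all }p.$$

*Let $\Omega$ be a bounded set on which $\frac1n\sum_j\|\nabla f_j\|^2\ge G^2$. Suppose $\|\nabla^2f_j\|\le\theta/(2\eta)$ on a convex set containing the $\rho$-neighborhood of $\Omega$ and all possible successors of its points under (3). Let $\tau$ be the exit time of (3) from $\Omega$, and put $q(x)=\langle x,Sx\rangle$.*

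*If $\rho\le\eta G\min\{1,\theta\omega/(24n)\}$, then for every $t$,*

$$\mathbb Eq(x^{t\wedge\tau})\ge q(x^0)-2\eta f(x^0)+\frac{\theta\omega G^2\eta^2}{16n}\,\mathbb E[t\wedge\tau].$$

Two consecutive linear layers give such a symmetry, with $S=1$ on the larger layer, $S=-1$ on the smaller, and $S=0$ elsewhere. Then $q$ is the difference of their squared norms. For dithered quantization $\theta=\operatorname{tr}S/d$, which is positive whenever the layers differ in size. A larger SAM radius counteracts this drift.

**Theorem 4.** *Fix a compressor, and suppose Assumptions 1 and 3 hold. Let $b$ be a regular value of $N|_\Gamma$, and let $K$ be a compact connected component of $\{y\in\Gamma:N(y)\le b\}$. Start (3) at $x^0\in K$ with $N(x^0)<b$.*

*There are $c,C>0$ and a compact neighborhood $K'$ of $K$ such that the following holds whenever $C\eta\le\rho\le c$. For every $T$, the event $E_T=\{x^t\in K'\text{ for all }t\le T\}$ satisfies*

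$$\Pr(E_T)\ge1-CTe^{-c\rho/\eta},\qquad \max_{t\le T}\mathbb E\big[(f(x^t)-f^*)1_{E_T}\big]\le C(\eta+\rho^2).$$

## 6. Two-Layer Networks

Consider a two-layer linear network with an output bias and whitened inputs:

$$f_j(A,B,b)=\tfrac12\|BA-M_j\|_F^2+\tfrac12\|b-b_j\|^2.$$

Here $A\in\mathbb R^{m\times d_1}$ and $B\in\mathbb R^{d_2\times m}$, with $d_1>d_2$ and $m\ge d_2$. Let $M$ and $\bar b$ be the averages of the $M_j$ and the $b_j$. Assume that $M$ has rank $d_2$, that every $b_j\ne\bar b$, and that

$$\sum_j(M_j-M)^\top(M_j-M)\succ0,\qquad \sum_j(M_j-M)(M_j-M)^\top\succ0.$$

These conditions hold for generic data when $n>d_1$. We measure sharpness by $\operatorname{tr}\nabla^2f$. Its least value over the global minimizers is $\Lambda_{\min}=2\sqrt{d_1d_2}\|M\|_*+d_2$, where $\|\cdot\|_*$ is the nuclear norm.

**Corollary 5.** *Use dithered quantization with $\zeta=1$, and start at any global minimizer. There are $c,c',C>0$, independent of $\eta$, such that the following hold for small $\eta$.*

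1. ***With error feedback.*** *Run the synchronized scheme with $\rho=0$. For every $a>0$ there is $s_0$ such that, after $\lfloor s_0\eta^{-3}\rfloor$ steps, the sharpness is at most $\Lambda_{\min}+a$ and the excess loss is at most $a$, with probability tending to one as $\eta\to0$.*
2. ***Without error feedback.*** *Run (3) with $0\le\rho\le c\eta$. For every $\Lambda\in[1,c/\eta]$, the sharpness exceeds $\Lambda$ within expected time $C\Lambda\eta^{-2}$. One step after it first exceeds $c/\eta$, the conditional expected excess loss is at least $c'$.*
3. ***Without error feedback, with SAM.*** *Run (3) with $C\eta\log(1/\eta)\le\rho\le\sqrt\eta$. With probability at least $1-\eta$, the sharpness stays below $C$ for $\eta^{-10}$ steps. On this event, the expected excess loss at each step is at most $C\eta$.*

Parts 1 and 2 use the same quantizer over the same order of time, $\eta^{-3}$. For $\rho=0$, the algorithms differ only in whether they keep the error.

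## 7. Conclusion

Under heterogeneous data, compression selects among minimizers. Error feedback turns it into a sharpness-aware method for the global loss. Discarding the error can drive sharpness to order $1/\eta$, and local SAM protects against this.

Theorem 1 describes training from a minimizer with small steps, and its constants depend on the dimension. Theorems 3 and 4 assume exact averaging. We do not cover momentum, weight decay, or sign and top-$k$ in a fixed basis. The experiments in [1] use these features, and their compressed runs are somewhat sharper than their uncompressed runs, so they lie outside our analysis.

# Appendix

## A. Theoretical Analysis

Let $\Pi(x)$ be the limit of the gradient flow of $f$ from $x$. We use the following facts from [12, 19]. Under Assumption 1, $\Pi$ is a $C^2$ map from a neighborhood of $\Gamma$ onto $\Gamma$, with

$$D\Pi(x)\nabla f(x)=0,\qquad D\Pi(y)=P_y\quad(y\in\Gamma).$$

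Write $F=f-f^*$. The Hessian is positive definite in normal directions. Hence, for small $c_0>0$, on the $2c_0$-neighborhood of $K$,

$$F(x)\asymp\|x-\Pi(x)\|^2\asymp\|\nabla f(x)\|^2.$$

We have $\mathcal B(pp^\top)=\mathbb E(p-Q(p))(p-Q(p))^\top$. By Jensen's inequality, its trace is at most $(1-\zeta/16)\|p\|^2$. In particular, $\zeta+\omega\zeta\le2$. Both $\mathcal B$ and $\mathcal V$ preserve positive semidefiniteness. Splitting a symmetric matrix into its positive and negative parts gives, for operator norms induced by the trace norm,

$$\|\mathcal V\|\le2\zeta,\qquad \|(\mathrm{Id}-\mathcal B)^{-1}\|\le16/\zeta,\qquad\text{and also}\quad \mathbb E\|Q(p)\|^2\le2\zeta\|p\|^2.\tag{6}$$

Thus the vector field in (4) is bounded and Lipschitz near $K$, uniformly over compressors.

Theorem 1 is trivial unless $\varepsilon$ is small, so we assume that it is. We repeatedly use

$$\eta=\zeta r\le r,\qquad r^2\le h\le\varepsilon^2,\qquad \zeta T\le s_0/(rh).$$

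Let $\bar x$ be the average model, and let $D$ be the stack of the vectors $x_i-\bar x$. Define

$$u_k=\zeta e_k,\qquad \bar u=\sum_k\pi_ku_k,\qquad \bar g=\sum_k\pi_kg_k,\qquad R=1+\max_k\|u_k\|,$$

$$z=\bar x-r\bar u,\qquad y=\Pi(z),\qquad \ell=\|z-y\|+\|D\|.$$

A prime denotes the next iterate, and $\mathbb E_t$ conditions on the past before step $t$. Since $W$ is doubly stochastic,

$$z'=z-\eta\bar g.$$

Let $\tau$ be the first time that $t=T$, or $\operatorname{dist}(z^t,K)>c_0$, or $\max_k\|u_k^t\|>r^{-1/4}$. Below, expectations of states include the indicator of $\{t\le\tau\}$. Statements about increments are made on $\{t<\tau\}$.

**Lemma 6.** *Before $\tau$, $\|g_k\|\le C$. Up to and including $\tau$, $R\le Cr^{-1/4}$ and $\|D\|\le Cr^{3/4}$. Moreover,*

$$\mathbb ER^{16}\le C,\qquad \mathbb E\|D\|^2\le C\sigma\eta r,\qquad \mathbb E_t\|u_k'-u_k\|^2\le C\zeta R^2,$$

*and $\Pr(\max_k\|u_k^\tau\|>r^{-1/4})\le Cr$.*

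*Proof.* While the gradients are bounded, we have $R'\le CR$ and $\eta\|Q(p_k)\|\le Cr^{3/4}$. Assumption 2 then gives $\|D'\|\le Cr^{3/4}$. Unless the process stops, the next gradients are therefore evaluated within $2c_0$ of $K$. Induction proves the pathwise bounds.

Since $\zeta p_k=u_k+\zeta g_k$, Assumption 3 gives

$$\mathbb E_t\|u_k'\|^{16}\le(1-\zeta/2)(\|u_k\|+C\zeta)^{16}\le(1-\zeta/4)\|u_k\|^{16}+C\zeta.$$

Iteration gives the moment bound. Summation gives $\mathbb E\|u_k^\tau\|^{16}\le C\zeta T\le Cr^{-3}$, and Markov's inequality gives the probability bound.

By (6), $\mathbb E_t\|Q(p_k)\|^2\le CR^2/\zeta$. This bounds $u_k'-u_k=\zeta g_k-\zeta Q(p_k)$. Together with $\mathbb E_tQ(p_k)=O(R)$, it also gives

$$\|\mathbb E_tD'-WD\|\le C\eta R,\qquad \mathbb E_t\|D'-WD\|^2\le C\eta rR^2.\tag{7}$$

Minkowski's inequality and Assumption 2 now bound $\mathbb E\|D\|^2$. When $\sigma=0$, $D=0$. ∎

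The model fluctuates on the scale $r$. The next lemma shows that the virtual iterate is much closer to $\Gamma$ than $\sqrt h$.

**Lemma 7.** *We have $\mathbb E\ell^2\le Ch\varepsilon^2$ and $\mathbb E\max_{t\le\tau}\|z^t-y^t\|\le C\varepsilon$.*

*Proof.* Put $H=\nabla^2f(z)$ and introduce the corrected iterate $w=z-r^2H\bar u$. Then

$$w'-w=-\eta\bar g-r^2H(\bar u'-\bar u)+O(\eta r^2R).$$

The conditional means are

$$\mathbb E_t\bar g=\nabla f(z)+rH\bar u+O(hR^2+\|D\|),$$

$$\mathbb E_t(\bar u'-\bar u)=-\zeta\bar u+\zeta(1-\zeta)\mathbb E_t\bar g.$$

Because $r^2\zeta=\eta r$, the leading terms in $H\bar u$ cancel. Hence

$$\mathbb E_t(w'-w)=-\eta\nabla f(w)+\eta\,O\big(r\|\nabla f(w)\|+hR^2+\|D\|\big).$$

Let $J=h^2R^4+r^3R^2+\|D\|^2+\sigma\eta$. Lemma 6 gives $\mathbb EJ\le Ch\varepsilon^2$. Since $r^4\zeta=\eta r^3$, it also gives

$$\mathbb E_t\|w'-w\|^2\le C\eta^2\|\nabla f(w)\|^2+C\eta J.$$

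Taylor's theorem and Young's inequality now yield

$$\mathbb E_tF(w')\le F(w)-\tfrac\eta2\|\nabla f(w)\|^2+C\eta J\le(1-c\eta)F(w)+C\eta J.$$

As $F(w^0)=0$, iteration gives $\mathbb EF(w)\le Ch\varepsilon^2$. Optional stopping gives

$$\Pr\Big(\max_{t\le\tau}F(w^t)>a^2\Big)\le C\varepsilon^2/a^2,$$

so $\mathbb E\max_{t\le\tau}\sqrt{F(w^t)}\le C\varepsilon$. Both claims follow from $\|w-z\|\le Cr^2R$ and Lemma 6. ∎

We next use summation by parts, as in stochastic approximation [20].

**Lemma 8.** *Let $\chi$ be adapted, with $\mathbb E_t\chi'-\chi=-\phi+b$. Suppose*

$$\|\chi\|\le B_0,\qquad \mathbb E\|\chi\|\le C,\qquad \mathbb E\|b\|\le B_1,\qquad \mathbb E\|\chi'-\mathbb E_t\chi'\|^2\le B_2.$$

*If the linear maps $L(y)$ are bounded and Lipschitz in $y$, then*

$$\mathbb E\max_{t\le\tau}\Big\|\sum_{s<t}L(y^s)\phi^s\Big\|\le C\big(B_0+T(B_1+\eta)+\sqrt{TB_2}\big).$$

*Proof.* Write $\phi=(\chi-\chi')+(\chi'-\mathbb E_t\chi')+b$. Sum the first term by parts, using $\|y'-y\|\le C\eta$. Apply Doob's $L^2$ inequality to the second term and the triangle inequality to the third. ∎

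Call a sequence $\phi$ *negligible* if, for every such $L$,

$$\mathbb E\max_{t\le\tau}\Big\|\eta h\sum_{s<t}L(y^s)\phi^s\Big\|\le C(\varepsilon+\sigma\zeta).$$

Here $C$ depends on $L$ only through its bound and its Lipschitz constant.

**Lemma 9.** *The sequences $\bar u\bar u^\top-\Sigma(y)$ and $\|u_k\|^2-\bar c_Q\|\nabla f_{j(k)}(y)\|^2$ are negligible.*

*Proof.* Let $\gamma_k=\nabla f_{j(k)}(y)$ and $a_k=u_k-(1-\zeta)\gamma_k$. Then

$$\zeta p_k=a_k+\gamma_k+\zeta(g_k-\gamma_k),\qquad a_k'=(1-\zeta)\big(a_k+\zeta(g_k-\gamma_k)\big)-\nu_k+O(\eta),$$

where $\nu_k=\zeta(Q(p_k)-\zeta p_k)$. Given the past and the current gradients, the $\nu_k$ are independent and centered, with covariances $\mathcal V(\zeta^2p_kp_k^\top)$.

Put $\beta=\ell+rR+\rho$, which is bounded. We have $\mathbb E_t(g_k-\gamma_k)=O(\beta)$ and $\mathbb E_t\|g_k-\gamma_k\|^2=O(\beta^2+\sigma)$. Using $\eta=\zeta r$, we obtain

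$$\mathbb E_ta_k'-a_k=-\zeta a_k+O(\zeta\beta),\tag{8}$$

$$\begin{aligned}\mathbb E_t[a_k'a_l'^\top]-a_ka_l^\top={}&-\zeta(2-\zeta)a_ka_l^\top+1_{k=l}\,\mathcal V\big((a_k+\gamma_k)(a_k+\gamma_k)^\top\big)\\&+O\big(\zeta(R\beta+\sigma\zeta)\big).\end{aligned}\tag{9}$$

Apply Lemma 8 to $\chi=a_k$ and to $\chi=a_ka_l^\top$. By Lemmas 6 and 7 and the bound $R'\le CR$, we may take

$$B_0=Cr^{-1/2},\qquad B_1=C\zeta(\varepsilon+\sigma\zeta),\qquad B_2=C\zeta.$$

After multiplication by $\eta h/\zeta=rh$, the resulting bound is

$$C\big(h\sqrt r+\varepsilon+\sigma\zeta+r+\sqrt{rh}\big)\le C(\varepsilon+\sigma\zeta).$$

Thus the explicit terms on the right of (8) and (9), divided by $\zeta$, are negligible. In particular, $a_k$ is negligible, and so is $a_ka_l^\top$ for $k\ne l$.

By (6), $\zeta^{-1}\mathcal V(a_k\gamma_k^\top+\gamma_ka_k^\top)$ is then negligible. The case $k=l$ of (9) shows that

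$$\zeta^{-1}\big[(\mathrm{Id}-\mathcal B)(a_ka_k^\top)-\mathcal V(\gamma_k\gamma_k^\top)\big]$$

is negligible. Applying the bounded map $\zeta(\mathrm{Id}-\mathcal B)^{-1}$ shows the same for $a_ka_k^\top-\mathcal C(\gamma_k\gamma_k^\top)$.

Finally, $\sum_k\pi_k\gamma_k=\nabla f(y)=0$, so $\bar u=\sum_k\pi_ka_k$. Expanding $\bar u\bar u^\top$ and $\|u_k\|^2$ proves the claims. ∎

### A.1 Proof for Theorem 1

Let $L_0(y)D=\sum_{k=(i,j)}\pi_k\nabla^2f_j(y)(x_i-\bar x)$, with value zero in the synchronized scheme. Apply (1), expand each local gradient about $\bar x$, and then expand $\nabla f(\bar x)=\nabla f(z+r\bar u)$ about $z$.

We have $D\Pi(z)\nabla f(z)=0$. Also $D\Pi(z)\nabla^2f(z)=O(\|z-y\|)$, since this product vanishes on $\Gamma$. Therefore

$$\begin{aligned}D\Pi(z)\,\mathbb E_t\bar g={}&P_y\Big(\rho\nabla N(y)+\tfrac{r^2}2\nabla^3f(y)[\bar u\bar u^\top]+L_0(y)D\Big)\\&+O\big(rR\ell+\ell^2+hR^2\ell+hrR^3+\rho^2\big).\end{aligned}\tag{10}$$

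We sum the identity $y'-y=-\eta D\Pi(z)\bar g+O(\eta^2\|\bar g\|^2)$ and compare it with the Euler sum of (4). There are five errors. For each, we bound the expected maximum of its partial sums up to $\tau$.

1. The remainder in (10) has expectation $O(h\varepsilon)$, by Lemmas 6 and 7 and Cauchy–Schwarz. It contributes $O(\varepsilon)$.
2. Since $\mathbb E\|\bar g\|^2\le C(h+\sigma)$, the quadratic remainder contributes $O(\eta+\sigma\eta/h)$.
3. The sampling noise contributes $O(\sqrt{\sigma\eta/h})$, by Doob's inequality.
4. By Lemma 9, replacing $\bar u\bar u^\top$ with $\Sigma(y)$ costs $C(r^2/h)(\varepsilon+\sigma\zeta)$. This is $O(\varepsilon)$ because $\sigma r^2\zeta/h=r\sigma\eta/h$.
5. The term $L_0(y)D$ occurs only when $\sigma=1$. Apply Lemma 8 with $\chi=D$ and $\phi=(I-W)D$. By (7), we may take $B_0=C$, $B_1=C\eta$ and $B_2=C\eta r$. The map $I-W$ is invertible on stacks with mean zero. Hence this term contributes $O(\eta+\eta/h+\eta\sqrt{r/h})$.

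All five errors are $O(\varepsilon)$, as is the Euler error $O(\eta h)$. Gronwall's inequality gives $\mathbb E\max_{t\le\tau}\|y^t-Y^t\|\le C\varepsilon$. By Lemmas 6 and 7, the same bound holds for $z^t$ and for every $x_i^t$.

If $\tau<T$, then either a buffer exceeded its threshold or $\|z^\tau-Y^\tau\|>c_0$. By Lemma 6 and Markov's inequality, this has probability $O(\varepsilon)$. The first claim follows. Equation (5) follows from Lemma 9 on replacing $y^s$ by $Y^s$. ∎

### A.2 Proof for Theorem 3

Fix $x\in\Omega$. Write

$$g_j=\nabla^\rho f_j(x),\qquad \bar g=\tfrac1n\sum_jg_j,\qquad \tilde G^2=\tfrac1n\sum_j\|g_j\|^2,\qquad L=\theta/(2\eta).$$

The Hessian bound gives $\|\bar g-\nabla f(x)\|\le L\rho$ and $\tilde G\ge G-L\rho\ge G/2$.

Differentiating the symmetry gives $\langle Sv,\nabla f_j(v)\rangle=0$ for every $v$. Applied at the perturbed point, this yields $|\langle Sx,g_j\rangle|\le\rho\|g_j\|$.

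The update direction in (3) has mean $\bar g$. Its covariance $V$ satisfies $\operatorname{tr}V=\omega\tilde G^2/n$ and $\operatorname{tr}(SV)\ge\theta\operatorname{tr}V$. Consequently,

$$\mathbb E_tq(x')-q(x)\ge-2\eta\rho\tilde G-\eta^2\|\bar g\|^2+\theta\eta^2\omega\tilde G^2/n,$$

$$\mathbb E_tf(x')-f(x)\le-\eta\|\bar g\|^2+\eta L\rho\tilde G+\tfrac{L\eta^2}2\big(\|\bar g\|^2+\omega\tilde G^2/n\big).$$

Set $Z=q-2\eta f$. In its drift, the coefficient of $\|\bar g\|^2$ is $\eta^2(1-\eta L)\ge0$. Hence

$$\mathbb E_tZ(x')-Z(x)\ge\frac{\theta\omega\eta^2\tilde G^2}{2n}-3\eta\rho\tilde G\ge\frac{\theta\omega\eta^2\tilde G^2}{4n}\ge\frac{\theta\omega\eta^2G^2}{16n}.$$

The middle inequality uses the bound on $\rho$ and $G\le2\tilde G$. Sum up to $t\wedge\tau$ and use $f\ge0$. ∎

### A.3 Proof for Theorem 4

Take $K'$ to be a small closed neighborhood of $K$. On $K'$, the steps of (3) have size $O(\eta)$ and conditional mean $-\eta(\nabla f+\rho\nabla N+O(\rho^2))$. With $y=\Pi(x)$, Taylor's theorem gives

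$$\mathbb E_tF(x')\le(1-c\eta)F(x)+C\eta(\eta+\rho^2),\tag{11}$$

$$\mathbb E_tN(y')-N(y)=-\eta\rho\Big(\|\operatorname{grad}N(y)\|^2+O\big(\sqrt{F(x)}+\rho\big)\Big)+O(\eta^2).\tag{12}$$

Iterating (11) up to the exit time from $K'$ proves the loss bound.

Choose $N(x^0)<b_1<b_2<b$ so that $\operatorname{grad}N$ is bounded away from zero on $K\cap\{N\ge b_1\}$. For a small constant $\nu>0$, stop when $F(x)>\nu$ or $N(y)>b_2$. The compact set $K\cap\{N\le b_2\}$ lies in the relative interior of $K$. Since steps are $O(\eta)$, we have $y\in K$ and $x\in K'$ until this stopping time.

For small $\nu$ and $C\eta\le\rho\le c$, (11) and (12) give drift at most $-c_1\eta\rho$ for both $F(x)$ in the band $[\nu/2,\nu]$ and $N(y)$ in the band $[b_1,b_2]$.

We conclude with the drift argument of [21]. Let $X$ be either process. Its increments are $O(\eta)$, so by Hoeffding's lemma, $\exp(c_2\rho X/\eta)$ is a supermartingale inside the band. Each entry from below leads to an upward crossing with probability at most $Ce^{-c\rho/\eta}$. Both processes start below their bands, and each makes at most $T$ entries. A union bound completes the proof. ∎

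### A.4 Proof for Corollary 5

The global minimizers form the closed set $\Gamma=\{BA=M,\ b=\bar b\}$. On $\Gamma$, $B$ has full row rank, so $(A,B)\mapsto BA$ is a submersion. Also $\nabla_bf_j=\bar b-b_j\ne0$. Thus Assumption 1 holds.

Put $v^2=\|A\|_F^2+\|B\|_F^2$. At every point,

$$\operatorname{tr}\nabla^2f=d_2\|A\|_F^2+d_1\|B\|_F^2+d_2,$$

$$\tfrac1n\sum_j\|\nabla f_j\|^2\ge\tfrac1n\sum_j\|\nabla f_j-\nabla f\|^2\ge c_1(1+v^2).\tag{13}$$

**Part 1.** By Corollary 2(a) and (13), $Y$ follows the gradient flow of the trace with a speed factor bounded below. The trace has compact sublevel sets on $\Gamma$, so along $Y$ it converges to a critical value.

At a critical point, the variations $(e^{sZ}A,Be^{-sZ})$ give $d_2AA^\top=d_1B^\top B$. Hence $MM^\top=(d_1/d_2)(BB^\top)^2$, and

$$d_2\|A\|_F^2=d_1\|B\|_F^2=\sqrt{d_1d_2}\,\|M\|_*.$$

Every critical value therefore equals $\Lambda_{\min}$. Choose $s_0$ so that the trace at $Y(s_0)$ is below $\Lambda_{\min}+a/2$. Then apply Theorem 1 with $r=\eta$ and $\varepsilon=\sqrt\eta$.

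**Part 2.** Take $S=1$ on $A$, $S=-1$ on $B$ and $S=0$ on $b$. Then $\theta=m(d_1-d_2)/d$.

While the trace is at most $\Lambda$, we have $v^2\le\Lambda$ and $\|g_j\|\le\|b-\bar b\|+C\Lambda^{3/2}$. The quantization error is at most $\|g_j\|/4$ by Appendix A.5, so

$$\|b'-\bar b\|\le(1-3\eta/4)\|b-\bar b\|+C\eta\Lambda^{3/2}.$$

For a large constant $C_1$, the iterates can therefore leave

$$\Omega=\{\operatorname{tr}\nabla^2f\le\Lambda,\ \|b-\bar b\|\le C_1\Lambda^{3/2}\}$$

only by exceeding the trace bound.

Steps from $\Omega$ have length at most $C\eta\Lambda^{3/2}\le\sqrt\Lambda$, provided that $\eta\Lambda\le c$ with $c$ small. On the convex set $\{v^2\le4\Lambda\}$, we have $\|\nabla^2f_j\|\le C\Lambda\le\theta/(2\eta)$ and $q\le4\Lambda$. Theorem 3 with $G^2=c_1$ gives $\mathbb E\tau\le C\Lambda\eta^{-2}$.

Now take $\Lambda=c/\eta$ and condition on $x^\tau$. At this point, $(\Lambda-d_2)/d_1\le v^2\le4\Lambda$. The next step has independent centered noise coordinates with a common variance $s^2$. By (13) and $\|g_j-\nabla f_j\|\le C\Lambda\rho=O(1)$, we have $s^2\ge c_2\eta^2\Lambda$. For small $c$, the mean step moves $(A,B)$ by at most $v/2$. Summing the variances of the entries of $B'A'$ gives

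$$\mathbb E\|B'A'-M\|_F^2\ge s^2\big(d_2\|\mathbb EA'\|_F^2+d_1\|\mathbb EB'\|_F^2\big)\ge c_3\eta^2\Lambda^2=c_3c^2.$$

**Part 3.** By (13), $N$ has compact sublevel sets on $\Gamma$. Sard's theorem supplies a regular value above $N(x^0)$. Apply Theorem 4 with $T=\lceil\eta^{-10}\rceil$. ∎

### A.5 Compression Operators and Proof for Corollary 2

**Dithered quantization.** Here $Q(p)=\zeta p+\nu$, where $\nu$ is uniform on $\zeta\Delta[-\frac12,\frac12]^d$. Thus

$$\|\nu\|^2\le\frac{\zeta\|p\|^2}{20},\qquad \mathcal V(M)=\frac{\zeta}{60d}\operatorname{tr}(M)I,\qquad \omega\zeta=\frac1{60}.$$

The ratio $X=\|p-Q(p)\|^2/\|p\|^2$ satisfies $X\le1-0.95\zeta+Z$, where $Z$ is centered and $Z^2\le\zeta/5$. Hoeffding's lemma gives

$$\mathbb EX^8\le\mathbb Ee^{8(X-1)}\le e^{-7.6\zeta+6.4\zeta}\le1-\zeta/2.$$

So Assumption 3 holds, and $\mathcal C(M)=(c_Q/d)\operatorname{tr}(M)I$ with $c_Q\ge1/120$. This proves Corollary 2(a).

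**Sparsification and rotated compressors.** All of these operators satisfy $\langle Q(p),p-Q(p)\rangle=0$. Hence $\|p-Q(p)\|\le\|p\|$. If $\mathbb EQ(p)=\zeta p$, it follows that

$$\mathbb E\|p-Q(p)\|^{16}\le\|p\|^{14}\,\mathbb E\|p-Q(p)\|^2=(1-\zeta)\|p\|^{16}.$$

For random sparsification, the mean is $\zeta p$ and $\mathcal V(M)=\zeta(1-\zeta)\operatorname{diag}M$. This gives $\mathcal C(M)=(1-\zeta)\operatorname{diag}M$.

For a rotated compressor, orthogonal equivariance and homogeneity force $\mathbb EQ(p)=\zeta p$ and $\mathcal V(M)=a\operatorname{tr}(M)I+bM$ for some constants. Thus $\mathcal C(M)=\alpha\operatorname{tr}(M)I+\beta M$.

In all three families $\mathcal C$ is self-adjoint. Under the hypothesis of Corollary 2(b), $\Sigma=\upsilon\,\mathcal C(H)$, so

$$\tfrac12P_y\nabla^3f(y)[\Sigma(y)]=\tfrac\upsilon4\operatorname{grad}\langle H,\mathcal C(H)\rangle.\qquad∎$$
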